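\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Concavity and Sharp Convergence Times\\ in Semi-Anonymous Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modified log-linear learning brings a semi-anonymous potential game within $\eps$ of its maximum potential in time nearly linear in the number of players. However, the known bound, due to Borowski and Marden, is superexponential in the numbers of populations and actions. For the same algorithm and under weaker hypotheses, we prove a bound whose only exponential factor is $e^{\beta\Gamma}$. Here $\beta$ is the inverse noise level and $\Gamma\le1$ measures how far the potential is from concave. This factor replaces $e^{3\beta}$ times a squared factorial. For concave potentials, which include those of asymmetric congestion games with nondecreasing costs, the convergence time becomes polynomial in the number of populations, the number of actions and $1/\eps$, and independent of the number of players, once that number exceeds a polynomial threshold. For general potentials, we show that our exponent is asymptotically exact, and that no rule in a broad reversible class has a smaller one.
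\end{abstract}

\section{Introduction}

A common way to control a multi-agent system is to make its objective the potential of a game \cite{MS} and let the agents run a learning rule. Under \emph{log-linear learning} \cite{Blume}, agents take turns playing noisy best replies, and at low noise their long-run behavior concentrates on the maximizers of the potential. The value of this guarantee depends on how soon the long run arrives, and in general the wait is exponential \cite{Auletta,SS}.

Shah and Shin \cite{SS} found that when players are interchangeable, letting those on unpopular actions revise more often makes the wait nearly linear in the number of players, $n$. Borowski and Marden \cite{BM} extended this to games with $m$ populations and $\bar s$ actions in total. Their main theorem concerns a $\lambda$-Lipschitz potential with values in $[0,1]$. It states that if the populations are large enough and the inverse noise level satisfies
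\begin{equation}\label{e:BMbeta}
\beta\ge\frac{4m(\bar s-1)}{\eps}\log\max\Bigl\{2m\bar s,\frac{8m\bar s\lambda}{\eps}\Bigr\},
\end{equation}
then the expected potential is within $\eps$ of its maximum after time
\begin{equation}\label{e:BMtime}
c(\bar s)\,2^{2m\bar s}\,m\,\bigl((m\bar s-m)!\bigr)^2e^{3\beta}\,\frac n\alpha
\Bigl(\log\log(n+1)^{m\bar s-m}+\log\beta+2\log\frac1\eps\Bigr),
\end{equation}
where $\alpha$ sets the clock speed. They remark that the growth in $m$ and $\bar s$ might be pessimistic. They also leave open whether a condition such as submodularity of the resource welfare functions gives fast convergence in the number of actions.

Later results do not settle these questions. Maddux, Ouhamma and Kamgarpour \cite{MOK} treat general potential games, with bounds exponential in $n$. For one population they remove the Lipschitz condition and obtain time $\tilde O(n(n^{\bar s}/\eps)^{1/\max\{\eps,g\}})$, where $g$ is the gap between the two largest potential values. For a Lipschitz potential $g\le2\lambda/n$, so the gap does not help when $n$ is large. Kleer \cite{Kleer} proves polynomial mixing at all temperatures for logit dynamics with added strategy swaps. His result covers symmetric congestion games on extension parallel networks, whose potentials are M-convex. Kreindler and Young \cite{KY} obtain waiting times independent of $n$ in two-action coordination games. Outside game theory, nearly log-concave distributions can be sampled in polynomial time \cite{AK}, and nearly concave functions can be maximized in polynomial time \cite{BLNR}. Those algorithms are centralized and choose their own grid or step, but they are the origin of our use of distance from concavity.

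We keep the algorithm of \cite{BM} unchanged and ask where its dependence on $m$, $\bar s$ and $\eps$ really comes from. Let $d\le m(\bar s-1)$ be the dimension of the aggregate state space. We make three contributions.

\smallskip\noindent -- Theorem~\ref{t:upper} bounds the convergence time by $n\,e^{\beta\Gamma}$ times a polynomial, where $\Gamma\le1$ measures the failure of concavity. Compared with \eqref{e:BMtime}, it removes the factorial, the factor $2^{2m\bar s}$ and the $\log\log n$ term. It also admits smaller $\beta$ than \eqref{e:BMbeta} and needs no condition on population sizes.

\smallskip\noindent -- Corollary~\ref{c:concave} shows that for a concave potential and polynomially many players, a suitable $\beta$ gives a convergence time that is polynomial in $m$, $\bar s$ and $\lambda/\eps$ and does not depend on $n$. This answers the submodularity question of \cite{BM} for large games.

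\smallskip\noindent -- Theorem~\ref{t:lower} gives a matching lower bound for general potentials. With the best $\beta$, the worst case convergence time is $(n/\alpha)(\lambda/\eps)^{(1+o(1))d/\eps}$ as $\eps\to0$. By contrast, the factor $e^{3\beta}$ in \eqref{e:BMtime} alone is at least $(8m\bar s\lambda/\eps)^{12d/\eps}$.

\smallskip
Like \cite{SS,BM}, which build on \cite{FK}, we compare the discrete state space with a convex body. Their comparison assigns a unit cube to each state. Cubes on the boundary may meet the body in a factorially small volume, and the resulting losses multiply across populations. Our main device is a randomized rounding that carries the uniform distribution on a convex body \emph{exactly} to the uniform distribution on the state space, while moving every point only a short distance. It has no boundary loss, and it tolerates log-concave weights. We combine it with standard tools, which are credited where they are used.

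\section{Semi-Anonymous Potential Games}

Let $N=\{1,\dots,n\}$ be a set of agents, where agent $i$ has a finite action set $\mathcal A_i$ and a utility function $U_i:\prod_{k\in N}\mathcal A_k\to\R$.

\begin{defn}[\cite{BM}]
Let $N$ be partitioned into populations $N_1,\dots,N_m$ of sizes $n_1,\dots,n_m\ge1$, where the members of $N_j$ share a set of $s_j$ actions. The \emph{aggregate state} of a joint action $a$ is the vector $x=a|_X$ for which $nx_j^k$ counts the members of $N_j$ playing their $k$th action. Let $X$ be the set of aggregate states. The game is a \emph{semi-anonymous potential game} if each $U_i(a)$ depends only on $a_i$ and $a|_X$, and some $\phi:X\to\R$ satisfies
\[
U_i(a)-U_i(a_i',a_{-i})=\phi(a|_X)-\phi((a_i',a_{-i})|_X)\qquad\text{for all }i,\ a,\ a_i'.
\]
\end{defn}

We write
\[
s=\max_js_j,\qquad\sigma=\sum_js_j,\qquad d_j=s_j-1,\qquad d=\sum_jd_j,
\]
and we assume that every $s_j\ge2$, so that $2\le\sigma\le2d$.\footnote{A population with one action contributes a constant coordinate, which can be dropped. The proof of Theorem~\ref{t:upper} uses only $\sum_jn_j\le n$, so it covers this case.} The potential is \emph{$\lambda$-Lipschitz} if $|\phi(x)-\phi(y)|\le\lambda\|x-y\|_1$ for all $x,y\in X$.

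\begin{defn}
The \emph{concave envelope} of $\phi$ is
\[
\hat\phi(y)=\max\{\E\phi(\xi):\ \xi\text{ is a random element of }X\text{ with }\E\xi=y\},\qquad y\in\conv X.
\]
The \emph{concavity defect} of the game is $\Delta=\max_{x\in X}(\hat\phi(x)-\phi(x))$.
\end{defn}

By Jensen's inequality, $\Delta\le\delta$ whenever some concave function lies between $\phi$ and $\phi+\delta$ on $X$. We call the potential \emph{concave} if $\Delta=0$.

\begin{example}[Resource allocation and congestion]\label{x:resource}
Let each action be a set of at most $q$ resources, with no restriction on which sets each population may use. Let $u_r(x)$ be the fraction of all agents using resource $r$, and let
\[
\phi(x)=\sum_rW_r(u_r(x)),
\]
where each $W_r:[0,1]\to\R$ is concave and $L$-Lipschitz. Since $u_r$ is linear, $\Delta=0$, and we may take $\lambda=qL$.

This family contains resource allocation games with marginal contribution utilities and submodular anonymous welfare at each resource. Indeed, a function of the number of users is submodular exactly when it is concave. After dividing utilities by $n$, the family also contains every congestion game, symmetric or not, with nondecreasing costs $C_r$ taking values in $[0,L]$. There $W_r$ is the linear interpolation of the values $W_r(k/n)=-\frac1n\sum_{i=1}^kC_r(i)$.
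\end{example}

\section{Main Results}

We first recall the algorithm. We then give the upper bound and its consequence for concave potentials, followed by the lower bound.

\subsection{Modified Log-Linear Learning}

The algorithm of \cite{BM} has two parameters, $\alpha>0$ and $\beta>0$. Agent $i$ revises at rate $\alpha n/z_i$, where $z_i$ is the current number of agents in its population, itself included, who play its action. On revising, it selects $a_i'\in\mathcal A_i$ with probability proportional to $e^{\beta U_i(a_i',a_{-i})}$. Each occupied action of each population therefore produces revisions at rate $\alpha n$, and the total rate is at most $\alpha\sigma n$. We write $x(t)$ for the aggregate state at time $t$.

\subsection{Convergence Time in Semi-Anonymous Potential Games}

\begin{theorem}\label{t:upper}
Consider a semi-anonymous potential game whose potential $\phi$ is $\lambda$-Lipschitz, with $\lambda>0$. Fix $\eps>0$ and define
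\[
\kappa=\max\Bigl\{e,\frac\lambda\eps\Bigr\},\qquad
\beta_0=\frac d\eps\log(200\,\kappa\log\kappa),\qquad
\Gamma=\min\Bigl\{\max\phi-\min\phi,\ \Delta+\frac{6\lambda\sigma}n\Bigr\}.
\]
If the agents follow modified log-linear learning with $\beta\ge\beta_0$, then from every initial state
\begin{equation}\label{e:goal}
\E[\phi(x(t))]\ge\max_{x\in X}\phi(x)-\eps
\end{equation}
for all
\begin{equation}\label{e:time}
t\ge\frac{63\,s^3(n+\sigma)^2}{\alpha n}\;e^{\beta\Gamma}\,\log\Bigl(1+\frac{\beta_0\,e^{\beta\Gamma}}{d\,\beta}\Bigr).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:upper}. To compare with \cite{BM}, let $\phi$ take values in $[0,1]$. Then $\Gamma\le1$. Since $\sigma\le sn$, the right side of \eqref{e:time} is at most
\[
63\,s^3(s+1)^2\,(1+\beta)\,e^{\beta}\,\frac n\alpha .
\]
The number of populations now enters only through $\beta_0$. Moreover, if $\lambda>\eps/2$ then $(16\lambda/\eps)^4\ge200\kappa\log\kappa$, so every $\beta$ allowed by \eqref{e:BMbeta} is at least $\beta_0$. If $\lambda\le\eps/2$, every state is already $\eps$-optimal.

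When the potential is close to concave, the remaining exponential disappears as well.

\begin{corollary}\label{c:concave}
In the setting of Theorem~\ref{t:upper}, suppose that $\lambda\ge\eps$ and that $\beta:=(\Delta+6\lambda\sigma/n)^{-1}$ is at least $\beta_0$. With this $\beta$, \eqref{e:goal} holds for all
\[
t\ge\frac{1900\,s^3(n\Delta+6\lambda\sigma)}{\alpha\eps}\log(200\,\kappa\log\kappa).
\]
In particular, if $\phi$ is concave and $n\ge6\lambda\sigma\beta_0$, the convergence time is $O(\alpha^{-1}ms^4\kappa\log\kappa)$, with an absolute implied constant.
\end{corollary}

\begin{proof}
We have $\beta\Gamma\le1$ and $n\ge6\lambda\sigma\beta_0\ge\sigma$. Since $\log(1+u)\le u$, the right side of \eqref{e:time} is at most $252e^2s^3n\beta_0/(\alpha d\beta)$, and $252e^2<1900$.
\end{proof}

For a concave potential the threshold on $n$ is $O(d^2\kappa\log\kappa)$. Above it, the expected number of revisions up to the convergence time is linear in $n$, whereas \eqref{e:BMtime} allows order $n^2\log\log n$. Linear order is the best possible, because a constant fraction of the agents may have to move.

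\subsection{A Matching Lower Bound}

Without concavity the exponential factor is unavoidable, even if the clocks are redesigned.

\begin{defn}
Fix the populations and their action sets. A \emph{Gibbs rule of rate $\rho$} consists of a positive probability distribution $\nu$ on $X$ and, for each potential $\phi$ and each $\beta\ge0$, a continuous time Markov chain on $X$ such that:

\noindent(i) each jump changes the action of one agent;

\noindent(ii) the total jump rate out of each state is at most $\rho n$;

\noindent(iii) the chain is reversible with respect to $\pi(x)\propto\nu(x)e^{\beta\phi(x)}$.
\end{defn}

Modified log-linear learning is a Gibbs rule with uniform $\nu$ and $\rho=\alpha\sigma$. Standard log-linear learning and its Metropolis version are Gibbs rules in which $\nu$ is a product of multinomial distributions.

\begin{theorem}\label{t:lower}
Let $0<\gamma\le1$, $\lambda\ge100\gamma$, $0<\eps\le\gamma/4$ and $\kappa=\lambda/\eps$. Suppose that $n\ge d\kappa\log\kappa$ and that $n_j=nd_j/d$ for all $j$. For every Gibbs rule of rate $\rho$ there is a semi-anonymous potential game with a $\lambda$-Lipschitz potential $\phi:X\to[0,\gamma]$ and the following property. For every $\beta\ge0$ and every
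\begin{equation}\label{e:lower}
t<\frac{n}{44\,\rho\,d\,\kappa^2\log\kappa}\Bigl(\frac\kappa{40}\Bigr)^{d(\gamma/\eps-2)},
\end{equation}
inequality \eqref{e:goal} fails from some initial state.
\end{theorem}

The proof is in Appendix~\ref{a:lower}. The condition on the $n_j$ holds, for instance, for equal populations with equally many actions.

Under the hypotheses of Theorem~\ref{t:lower}, let $T^\star$ be the worst case convergence time of modified log-linear learning over $\lambda$-Lipschitz games with $\Gamma\le\gamma$, when $\beta$ is chosen optimally for each game. Theorem~\ref{t:upper} with $\beta=\beta_0$ and Theorem~\ref{t:lower} with $\rho=\alpha\sigma$ give
\begin{equation}\label{e:sharp}
\log\frac{\alpha T^\star}n=(1+o(1))\,\frac{\gamma d}\eps\,\log\frac\lambda\eps
\qquad\text{as }\eps/\gamma\to0,
\end{equation}
uniformly in the other parameters. With $\gamma=1$, the same formula holds for the class of games studied in \cite{BM}.

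\section{Illustrative Examples}

The next two examples show the reach of Corollary~\ref{c:concave} and the role of the term $6\lambda\sigma/n$ in $\Gamma$.

\begin{example}[Inefficient equilibria need not be slow]
Example~2 of \cite{BM} has two equal populations, which choose from $\{r_1,r_2\}$ and $\{r_2,r_3\}$. After division by $n$, its welfare functions are $2u$, $\min\{3u,3/2\}$ and $u$. The game has many Nash equilibria, some of them inefficient, and it serves there to illustrate the difficulty caused by heterogeneity.

It is an instance of Example~\ref{x:resource} with $\lambda=3$, $\sigma=4$ and $d=s=2$. Let $\eps\le1/2$, and take $\beta=n/72$ for the normalized potential. By Corollary~\ref{c:concave}, the convergence time is $O(\alpha^{-1}\eps^{-1}\log(1/\eps))$ for every $n\ge72\beta_0$.
\end{example}

\begin{example}[One agent per population]
Let $m=n\ge2$ and $s=2$. Every state is an extreme point of $\conv X$, so $\Delta=0$ for \emph{every} potential. Let $u$ be the fraction of agents playing their first action, and take the $1$-Lipschitz potential $\phi=\max\{2u-1,\frac12-u\}$. The state $u=0$ is a strict Nash equilibrium whose potential is $1/2$ below the maximum. The time needed to leave it tends to infinity with $\beta$. Theorem~\ref{t:upper} would therefore be false with $\Delta$ in place of $\Gamma$.
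\end{example}

\section{Conclusion}

For large semi-anonymous potential games, exponential dependence of the convergence time on the numbers of populations and actions can arise only from a failure of concavity. Concave potentials are optimized in polynomial time that does not grow with the number of players. For general potentials, \eqref{e:sharp} identifies the worst case exponent. We have not optimized the polynomial factors or the threshold on $n$ in Corollary~\ref{c:concave}, and our lower bound does not cover defects smaller than $\eps$. Games in which agents enter and exit are also left for future work.

\begin{thebibliography}{99}
\bibitem{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In \emph{ACM Symposium on Theory of Computing}, 1991.
\bibitem{Auletta} V.~Auletta, D.~Ferraioli, F.~Pasquale, P.~Penna, and G.~Persiano. Convergence to equilibrium of logit dynamics for strategic games. arXiv:1212.1884, 2012.
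\bibitem{BLNR} A.~Belloni, T.~Liang, H.~Narayanan, and A.~Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. arXiv:1501.07242, 2015.
\bibitem{Blume} L.~Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5(3):387--424, 1993.
\bibitem{Bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Annals of Probability}, 27(4):1903--1921, 1999.
\bibitem{BM} H.~Borowski and J.~R. Marden. Fast convergence in semi-anonymous potential games. arXiv:1511.05913, 2015.
\bibitem{FK} A.~Frieze and R.~Kannan. Log-Sobolev inequalities and sampling from log-concave distributions. \emph{Annals of Applied Probability}, 9(1):14--26, 1999.
\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 46:1159--1194, 1987.
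\bibitem{KLM} R.~Kannan, L.~Lov\'asz, and R.~Montenegro. Blocking conductance and mixing in random walks. \emph{Combinatorics, Probability and Computing}, 15(4):541--570, 2006.
\bibitem{Kleer} P.~Kleer. Sampling from the Gibbs distribution in congestion games. arXiv:2105.12982, 2021.
\bibitem{KY} G.~Kreindler and H.~P. Young. Fast convergence in evolutionary equilibrium selection. \emph{Games and Economic Behavior}, 80:39--67, 2013.
\bibitem{MOK} A.~Maddux, R.~Ouhamma, and M.~Kamgarpour. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497, 2024.
\bibitem{MS} D.~Monderer and L.~Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.
\bibitem{Morris} B.~Morris. Spectral gap for the zero range process with constant rate. \emph{Annals of Probability}, 34(5):1645--1664, 2006.
\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{Journal of Functional Analysis}, 173(2):361--400, 2000.
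\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34:335--343, 1973.
\bibitem{Rothaus} O.~S. Rothaus. Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 64:296--313, 1985.
\bibitem{SS} D.~Shah and J.~Shin. Dynamics in congestion games. In \emph{ACM SIGMETRICS}, 2010.
\end{thebibliography}

\appendix

\subsection{Entropy Preliminaries}

For a finite measure $w$, write $w(f)=\int f\,dw$ and $\bar f=w(f)/w(1)$. The entropy of a function $f\ge0$ is
\begin{equation}\label{e:ent}
\Ent_w(f)=w\Bigl(f\log\frac f{\bar f}\Bigr)
=\inf_{c>0}w\Bigl(f\log\frac fc-f+c\Bigr)
=\sup\{w(fh):w(e^h)\le w(1)\}.
\end{equation}
The integrand in the infimum is nonnegative, so $\Ent_w(f)$ is nondecreasing in $w$. This is the perturbation principle of Holley and Stroock \cite{HS}. The supremum shows that $\Ent_w$ is subadditive and positively homogeneous in $f$. The relative entropy of two distributions is $D(\mu:\pi)=\Ent_\pi(\mu/\pi)$.

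We use two published results.

\smallskip\noindent\emph{The Pr\'ekopa--Leindler inequality} \cite{Prekopa}. Let $Q$ be a finite measure on $\R^\sigma$ with a log-concave density. If $0<\theta<1$ and the sets $S$, $K$ and $(1-\theta)S+\theta K$ are measurable, then
\begin{equation}\label{e:PL}
Q((1-\theta)S+\theta K)\ge Q(S)^{1-\theta}Q(K)^\theta.
\end{equation}

\noindent\emph{Rothaus's lemma} \cite{Rothaus}. For a probability measure $w$ and a bounded real function $g$,
\begin{equation}\label{e:Rothaus}
\Ent_w(g^2)\le\Ent_w((g-\bar g)^2)+2\Var_w(g).
\end{equation}

\subsection{Notation and Problem Formulation}

We work with integer counts. For $y=(y_1,\dots,y_m)\in\R^\sigma$ with $y_j\in\R^{s_j}$, let $|y_j|=\sum_ky_j^k$. Let $e_j^k$ denote the standard basis vectors of $\R^\sigma$, and $\one_j$ those of $\R^m$. The \emph{level} of $v\in\Z_+^\sigma$ is $(|v_1|,\dots,|v_m|)$, and $Z_\ell$ is the set of vectors of level $\ell$. Thus
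\begin{equation}\label{e:count}
|Z_\ell|=\prod_j\binom{\ell_j+d_j}{d_j},\qquad
\frac{|Z_{\ell-\one_j}|}{|Z_\ell|}=\frac{\ell_j}{\ell_j+d_j}.
\end{equation}
With $\bn=(n_1,\dots,n_m)$, we identify $X$ with $Z:=Z_\bn$ through $z=nx$.

For $c\in Z_{\bn-\one_j}$, the \emph{clique} $C(c)=\{c+e_j^k:1\le k\le s_j\}$ is the set of states among which one agent of $N_j$ chooses when the others have counts $c$. Let $\cC_j$ be the collection of these cliques, and let $\cC=\bigcup_j\cC_j$. A state belongs to one clique of $\cC_j$ for each occupied action of $N_j$.

Let $\pi(x)\propto e^{\beta\phi(x)}$. Each clique containing the current state is activated at rate $\alpha n$, and the state is then resampled from $\pi$ conditioned on that clique. The generator is therefore
\[
\mathcal Lg(z)=\alpha n\sum_{C\in\cC:\,z\in C}\bigl(\E_\pi[g\mid C]-g(z)\bigr).
\]
The chain is irreducible and reversible with respect to $\pi$. (For $m=1$ and $\beta=0$ it is the zero range process with constant rate, whose spectral gap was found in \cite{Morris}.)

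For a positive weight $w$ on $Z$, define
\begin{equation}\label{e:form}
\cE_{w,C}(g)=\min_{c\in\R}\sum_{z\in C}w(z)(g(z)-c)^2
=\frac1{2w(C)}\sum_{z,z'\in C}w(z)w(z')(g(z)-g(z'))^2,
\end{equation}
and $\cE_w(g)=\sum_{C\in\cC}\cE_{w,C}(g)$. The first expression shows that $\cE_w$ is nondecreasing and positively homogeneous in $w$. The Dirichlet form of $\mathcal L$ is $\alpha n\,\cE_\pi$.

Let $\mu_t$ be the law of the state at time $t$, and let $f_t=\mu_t/\pi$. Since $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$, we have the standard bound
\begin{equation}\label{e:dissipation}
\frac{d}{dt}D(\mu_t:\pi)=\pi(\log f_t\cdot\mathcal Lf_t)\le-4\alpha n\,\cE_\pi(\sqrt{f_t}),\qquad t>0.
\end{equation}

\subsection{Proof of Theorem~\ref{t:upper}}\label{a:upper}

The proof rests on four lemmas. Lemma~\ref{l:free} bounds the loss in potential by the relative entropy. Lemma~\ref{l:iso}, the central step, is an isoperimetric inequality for log-concave weights on $Z$. Lemma~\ref{l:sobolev} turns it into two Sobolev-type inequalities, and Lemma~\ref{l:decay} deduces that the relative entropy decays at a rate that does not depend on the initial state.

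\begin{lemma}\label{l:free}
For every $\beta>0$ and every distribution $\mu$ on $X$,
\[
\max\phi-\E_\mu\phi\le\frac d\beta\Bigl(1+\log\Bigl(1+\frac{4\beta\lambda}d\Bigr)\Bigr)+\frac{D(\mu:\pi)}\beta.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be uniform on $X$. Then $D(\mu:\pi)=D(\mu:\nu)-\beta\E_\mu\phi+\log\E_\nu e^{\beta\phi}$. As $D(\mu:\nu)\ge0$,
\begin{equation}\label{e:free}
\beta\,\E_\mu\phi\ge\log\E_\nu e^{\beta\phi}-D(\mu:\pi).
\end{equation}
As in \cite{SS,BM}, we count the states near a maximizer $z^\star\in Z$. Fix $\delta\in(0,1)$ and let $r_j=\lfloor\delta(n_j+1)\rfloor\le n_j$. Choose $v\in\Z_+^\sigma$ with $v\le z^\star$ coordinatewise and $|v_j|=n_j-r_j$. Every $z\in Z$ with $z\ge v$ satisfies $\|z-z^\star\|_1\le2\sum_jr_j\le4\delta n$. Also,
\[
\nu\{z\ge v\}=\prod_j\prod_{i=1}^{d_j}\frac{r_j+i}{n_j+i}\ge\delta^d,
\]
because $r_j+i\ge\delta(n_j+1)+i-1\ge\delta(n_j+i)$. Hence
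\[
\log\E_\nu e^{\beta\phi}\ge\beta\max\phi-4\beta\lambda\delta-d\log(1/\delta).
\]
Take $\delta=d/(d+4\beta\lambda)$ and substitute in \eqref{e:free}.
\end{proof}

\begin{lemma}\label{l:iso}
Let $w:\R^\sigma\to(0,\infty)$ be such that $\log w$ is concave and $\omega$-Lipschitz for $\|\cdot\|_1$, and regard $w$ also as a measure on $Z$. For $f:Z\to[0,\infty)$, let
\[
O_j(f)=\sum_{C\in\cC_j}w_C\osc_Cf,\qquad\text{where}\quad w_C=\min_Cw,\quad\osc_Cf=\max_Cf-\min_Cf.
\]
Then
\[
\Ent_w(f)\le3e^{3\omega\sigma}\sum_js_j(n_j+s_j)\,O_j(f).
\]
\end{lemma}

\begin{proof}
Step~1 constructs the rounding, which takes integer parts and then deletes surplus agents at random. Step~2 bounds the effect of removing one agent. Steps~3 and~4 use this to bound the entropy due to the deletions and to the continuous point, respectively. Step~5 adds the two.

\smallskip\noindent\textbf{Step 1, An exact rounding.}
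Let $Y$ be uniform on the convex body
\[
K=\{y\in\R_+^\sigma:\ n_j+s_j-1\le|y_j|\le n_j+s_j\text{ for all }j\},
\]
and let $V_0=\lfloor Y\rfloor$, coordinatewise. Call a level $\ell$ \emph{admissible} if $n_j\le\ell_j\le n_j+d_j$ for all $j$. For every $y\in K$ the fractional parts in block $j$ sum to less than $s_j$, so the level of $\lfloor y\rfloor$ is at least $\bn$. For $Y$ these sums are almost surely positive, so the level of $V_0$ is almost surely admissible. For $v\in\Z_+^\sigma$, the volume of $K\cap(v+[0,1)^\sigma)$ depends only on the level of $v$. Thus, given its level, $V_0$ is uniform.

Define $V_1,\dots,V_d$ as follows. If $V_r$ has level $\bn$, let $V_{r+1}=V_r$. Otherwise let $v=V_r$ have level $\ell$, take the first $j$ with $\ell_j>n_j$, and delete a uniformly random agent of population $j$. That is, $V_{r+1}=v-e_j^k$ with probability $v_j^k/\ell_j$.

A deletion preserves uniformity, which is the classical consistency property of P\'olya's urn. Indeed, the probabilities of the transitions into any $v'\in Z_{\ell-\one_j}$ sum to $\sum_k((v')_j^k+1)/\ell_j=(\ell_j+d_j)/\ell_j$, independently of $v'$. Given the level of $V_0$, the level of each $V_r$ is therefore determined, and $V_r$ is uniform on that level. In particular, $V_d$ is uniform on $Z$.

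Let $Q$ be the measure with density $w(Y)$ with respect to the law of $(Y,V_0,\dots,V_d)$. Since $V_d\le Y$, we have $\|Y-V_d\|_1\le\sigma$, and so $w(V_d)\le e^{\omega\sigma}w(Y)$. By the monotonicity of entropy in the measure,
\begin{equation}\label{e:step1}
\frac{\Ent_w(f)}{|Z|}\le e^{\omega\sigma}\Ent_Q(f(V_d)).
\end{equation}

For $v$ of level at least $\bn$, let $F(v)$ be the expected value of $f$ at a \emph{subsample} of $v$, obtained by keeping a uniformly random set of $n_j$ agents from each population $j$, independently. Then $F=f$ on $Z$, and $F(V_r)=\E[f(V_d)\mid Y,V_0,\dots,V_r]$.

\smallskip\noindent\textbf{Step 2, Removing one agent.}
Let $\ell$ be admissible with $\ell_j>n_j$. For $v\in Z_\ell$, put
\[
\nabla_j^k(v)=\begin{cases}|F(v)-F(v-e_j^k)|&\text{if }v_j^k\ge1,\\0&\text{otherwise,}\end{cases}
\qquad w^+(v)=\max\{w(y):y\in K,\ y\ge v\}.
\]
We claim that
\begin{equation}\label{e:step2}
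\frac1{|Z_\ell|}\sum_{v\in Z_\ell}w^+(v)\nabla_j^k(v)\le e^{2\omega\sigma}\frac{O_j(f)}{|Z|}.
\end{equation}

Write $v=v'+e_j^k$ with $v'\in Z_{\ell-\one_j}$, and mark the added agent. Let $c$ be a random subsample of $v'$ taken at level $\bn-\one_j$. A subsample of $v$ contains the marked agent with probability $n_j/\ell_j$, and in that case it is distributed as $c+e_j^k$. Otherwise it is distributed as a subsample of $v'$. The latter can be generated by adding one further agent of population $j$ to $c$, so it lies in $C(c)$, as does $c+e_j^k$. Therefore
\[
\nabla_j^k(v)\le\frac{n_j}{\ell_j}\,\E\bigl[\osc_{C(c)}f\bigr].
\]
If $y\in K$ and $y\ge v$, then $y\ge c$ and $\|y-c\|_1\le\sigma+1$. Each point of $C(c)$ is then within $\sigma+2\le2\sigma$ of $y$, so $w^+(v)\le e^{2\omega\sigma}w_{C(c)}$.

By Step~1, when $v'$ is uniform on $Z_{\ell-\one_j}$, the vector $c$ is uniform on $Z_{\bn-\one_j}$. Using \eqref{e:count}, the left side of \eqref{e:step2} is thus at most
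\[
\frac{n_j}{\ell_j}\cdot\frac{|Z_{\ell-\one_j}|}{|Z_\ell|}\cdot\frac{e^{2\omega\sigma}O_j(f)}{|Z_{\bn-\one_j}|}
=\frac{n_j+d_j}{\ell_j+d_j}\cdot\frac{e^{2\omega\sigma}O_j(f)}{|Z|}.
\]
This proves the claim.

\smallskip\noindent\textbf{Step 3, Entropy of the deletions.}
The variables $F(V_r)$ all have the same $Q$-mean. With $\Psi(u)=u\log u$, it follows that
\[
\Ent_Q(f(V_d))-\Ent_Q(F(V_0))=\sum_{r=0}^{d-1}\E\bigl[w(Y)\bigl(\Psi(F(V_{r+1}))-\Psi(F(V_r))\bigr)\bigr].
\]
Condition on $Y,V_0,\dots,V_r$. Suppose that $V_r=v$ and that the next deletion is from population $j$. For $k$ with $v_j^k\ge1$, put $p_k=v_j^k/|v_j|$ and $F_k=F(v-e_j^k)$, so that $F(v)=\sum_kp_kF_k$. If $F(v)=0$, the increment of $\Psi$ vanishes. Otherwise its conditional mean is
\[
\sum_kp_kF_k\log\frac{F_k}{F(v)}\le\sum_k\frac{p_kF_k}{F(v)}\,(F_k-F(v))\le\sum_k\nabla_j^k(v),
\]
where we used $\log u\le u-1$ and $p_kF_k\le F(v)$.

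Now bound $w(Y)$ by $w^+(V_r)$, condition only on the level of $V_0$, and apply \eqref{e:step2}. Population $j$ undergoes at most $d_j$ deletions, so
\begin{equation}\label{e:step3}
\Ent_Q(f(V_d))-\Ent_Q(F(V_0))\le e^{2\omega\sigma}\sum_js_jd_j\frac{O_j(f)}{|Z|}.
\end{equation}

\smallskip\noindent\textbf{Step 4, Entropy of the continuous point.}
We differentiate \eqref{e:PL} as Bobkov \cite{Bobkov} does; see also \cite{KLM}. In this step $Q$ denotes the marginal of $Y$, which has the log-concave density $w/\vol K$ on $K$.

Let $I\subset\Z_+^\sigma$ and $S=\{y\in K:\lfloor y\rfloor\in I\}$, and let $S_\theta=(1-\theta)S+\theta K$. Both $S$ and $S_\theta$ are finite unions of convex sets, and $S\subset S_\theta\subset K$. By \eqref{e:PL} and $e^u\ge1+u$,
\begin{equation}\label{e:dilate}
\Ent_Q(1_S)=Q(S)\log\frac{Q(K)}{Q(S)}\le\frac{Q(S_\theta\setminus S)}\theta.
\end{equation}

For $v\in\Z_+^\sigma$, let $H_j^k(v)=\{y\in v+[0,1)^\sigma:y_j^k=v_j^k\}$ be a lower face of the cell of $v$. The area of $K\cap H_j^k(v)$ depends only on $j$ and on the level $\ell$ of $v$. Call it $a_j(\ell)$. It vanishes unless $\ell$ is admissible and $\ell_j>n_j$.

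If $y\in S_\theta\setminus S$, there is $y'\in S$ with $|y_j^k-(y')_j^k|\le\theta(n_j+s_j)$ for all $j,k$. The points of $K$ with two or more coordinates within $\theta(n+\sigma)$ of integers have total volume $O(\theta^2)$ as $\theta\to0$. For small $\theta$ and any other $y\in S_\theta\setminus S$, the vectors $\lfloor y\rfloor$ and $\lfloor y'\rfloor$ differ by one in exactly one coordinate $(j,k)$. They form a pair $\{v,v-e_j^k\}$ with exactly one member in $I$. The point $y$ then lies in the prism of height $\theta(n_j+s_j)$ over $H_j^k(v)$, on the side of the member that is not in $I$. Letting $\theta\to0$ in \eqref{e:dilate}, we obtain
\[
\Ent_Q(1_I(V_0))\le\sum_{j,k}(n_j+s_j)\sum_\ell\frac{a_j(\ell)}{\vol K}
\sum_{v\in Z_\ell:\ v_j^k\ge1}w^+(v)\,\bigl|1_I(v)-1_I(v-e_j^k)\bigr|,
\]
where $\ell$ runs over the admissible levels with $\ell_j>n_j$.

Apply this to $I=\{F>u\}$ and integrate over $u>0$. By subadditivity, the integral of the left side is at least $\Ent_Q(F(V_0))$. On the right, the differences of indicators integrate to $\nabla_j^k(v)$. By \eqref{e:step2},
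\[
\Ent_Q(F(V_0))\le e^{2\omega\sigma}\sum_js_j(n_j+s_j)\frac{O_j(f)}{|Z|}\sum_\ell\frac{a_j(\ell)|Z_\ell|}{\vol K}.
\]
For fixed $j$ and $k$, the sets $K\cap H_j^k(v)$ partition the sections $K\cap\{y_j^k=i\}$, $i=0,1,\dots$. The inner sum is therefore $\sum_{i\ge0}p(i)$, where
\[
p(t)=\frac{d_j\int_M^{M+1}(u-t)^{d_j-1}1_{\{u>t\}}\,du}{\int_M^{M+1}u^{d_j}\,du},\qquad M=n_j+d_j,\quad t\ge0,
\]
is the density of $Y_j^k$. This density is nonincreasing, and $p(0)\le d_j/M\le1$. Hence $\sum_{i\ge0}p(i)\le p(0)+\int_0^\infty p\le2$, and
\begin{equation}\label{e:step4}
\Ent_Q(F(V_0))\le2e^{2\omega\sigma}\sum_js_j(n_j+s_j)\frac{O_j(f)}{|Z|}.
\end{equation}

\smallskip\noindent\textbf{Step 5, Adding the bounds.}
Add \eqref{e:step3} and \eqref{e:step4}, use $d_j\le n_j+s_j$, and substitute in \eqref{e:step1}.
\end{proof}

\begin{lemma}\label{l:sobolev}
Let $w$ be as in Lemma~\ref{l:iso}, and let $A=36e^{6\omega\sigma}s^3(n+\sigma)^2$. For every $g:Z\to\R$,
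\begin{align}
\Ent_w(g^2)^2&\le A\,\cE_w(g)\,w(g^2),\label{e:HWI}\\
\Ent_w(g^2)&\le6A\,\cE_w(g).\label{e:LSI}
\end{align}
\end{lemma}

Inequality \eqref{e:HWI} is a discrete counterpart of the HWI inequality of Otto and Villani \cite{OV} on a bounded domain.

\begin{proof}
For distinct $z,z'\in C$ and any $c\in\R$, we have $(g(z)-g(z'))^2\le2\sum_C(g-c)^2$ and $(g(z)+g(z'))^2\le2\sum_Cg^2$. Multiplying these,
\[
w_C\osc_C(g^2)\le2\,\cE_{w,C}(g)^{1/2}\Bigl(\sum_{z\in C}w(z)g(z)^2\Bigr)^{1/2}.
\]
A state lies in at most $s$ cliques of $\cC_j$, so the Cauchy--Schwarz inequality gives $O_j(g^2)\le2(s\,\cE_w(g)\,w(g^2))^{1/2}$. Lemma~\ref{l:iso} and $\sum_j(n_j+s_j)\le n+\sigma$ now yield \eqref{e:HWI}.

For \eqref{e:LSI}, scale $w$ to be a probability measure on $Z$. Let $c$ be a median of $g$, and let $g_\pm$ be the positive and negative parts of $g-c$. Each is supported on a set of measure at most $1/2$, so Jensen's inequality gives $\Ent_w(g_\pm^2)\ge w(g_\pm^2)\log2$. By \eqref{e:HWI}, $w(g_\pm^2)\le A\,\cE_w(g_\pm)/\log^22$. The second expression in \eqref{e:form} shows that $\cE_w(g_+)+\cE_w(g_-)\le\cE_w(g)$. Hence
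\[
\Var_w(g)\le w(g_+^2)+w(g_-^2)\le\frac{A\,\cE_w(g)}{\log^22}.
\]
Applying \eqref{e:HWI} to $g-\bar g$ and using \eqref{e:Rothaus}, we conclude that
\[
\Ent_w(g^2)\le\Bigl(\frac1{\log2}+\frac2{\log^22}\Bigr)A\,\cE_w(g)\le6A\,\cE_w(g).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:decay}
Let $\tau=63s^3(n+\sigma)^2e^{\beta\Gamma}/(\alpha n)$. For every $\beta>0$, every initial distribution and every $t>0$,
\[
D(\mu_t:\pi)\le\frac{e^{\beta\Gamma}}{e^{t/\tau}-1}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1, A concave comparison function.}
We find numbers $\lambda',\delta\ge0$ and a concave $\lambda'$-Lipschitz function $\psi:\R^\sigma\to\R$ such that
\begin{equation}\label{e:psi}
\phi\le\psi\le\phi+\delta\ \text{ on }X,\qquad\delta+6\lambda'\sigma/n=\Gamma.
\end{equation}
If $\Gamma=\max\phi-\min\phi$, take $\psi\equiv\max\phi$, $\lambda'=0$ and $\delta=\Gamma$.

Otherwise we use $\hat\phi$. It is concave, since random states can be mixed, and we claim that it is $\lambda$-Lipschitz. Any two points of $\conv X$ are joined by finitely many transfers $y\mapsto y'=y+\theta(e_j^l-e_j^k)$, with $0<\theta\le y_j^k$, whose lengths $2\theta$ add up to the distance between the points. It thus suffices to treat one transfer. Let $\xi$ attain $\hat\phi(y)$. Form $\xi'$ by moving each agent of $N_j$ on action $k$ to action $l$ with probability $\theta/y_j^k$. Then $\E\xi'=y'$ and $\E\|\xi-\xi'\|_1=2\theta$, so $\hat\phi(y')\ge\hat\phi(y)-2\lambda\theta$. Exchanging $y$ and $y'$ proves the claim.

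The function $\psi(y)=\max_{y'\in\conv X}\{\hat\phi(y')-\lambda\|y-y'\|_1\}$ is then a concave $\lambda$-Lipschitz extension of $\hat\phi$. It satisfies \eqref{e:psi} with $\lambda'=\lambda$ and $\delta=\Delta$.

\smallskip\noindent\textbf{Step 2, A differential inequality.}
Let $w(y)=e^{\beta\psi(y/n)}/\sum_{x\in X}e^{\beta\phi(x)}$ and $R=e^{\beta\delta}$. Lemma~\ref{l:sobolev} applies with $\omega=\beta\lambda'/n$, and $\pi\le w\le R\pi$ on $Z$. With $g=\sqrt{f_t}$, monotonicity in the weight gives
\[
D(\mu_t:\pi)\le\Ent_w(g^2),\qquad\cE_w(g)\le R\,\cE_\pi(g),\qquad w(g^2)\le R.
\]
Put $h(t)=D(\mu_t:\pi)/R$. Then \eqref{e:HWI} gives $h^2\le A\,\cE_\pi(g)$, and \eqref{e:LSI} gives $h\le6A\,\cE_\pi(g)$. By \eqref{e:dissipation} and \eqref{e:psi},
\[
h'\le-\frac{4\alpha n}{7AR}\,h(1+h)=-\frac{h(1+h)}\tau.
\]
If $h(t)>0$, then $h$ is positive on $(0,t]$. On that interval the positive function $\log(1+1/h)$ has derivative at least $1/\tau$. Hence $\log(1+1/h(t))\ge t/\tau$. Since $R\le e^{\beta\Gamma}$, the lemma follows.
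\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
If $t$ satisfies \eqref{e:time}, Lemma~\ref{l:decay} gives $D(\mu_t:\pi)\le d\beta/\beta_0$. Put $b=\beta\eps/d$ and $b_0=\log(200\kappa\log\kappa)$, so that $b\ge b_0$. By Lemma~\ref{l:free},
\[
\frac{\max\phi-\E[\phi(x(t))]}\eps
\le\frac{1+\log(1+4\kappa b)}b+\frac1{b_0}
\le\frac{2+\log(1+4\kappa b_0)}{b_0},
\]
because $(1+\log(1+4\kappa b))/b$ decreases in $b$. Since $\log\kappa\ge1$, we have $b_0\le\log200-1+2\log\kappa\le6.3\log\kappa$. Therefore
\[
e^2(1+4\kappa b_0)\le26e^2\kappa\log\kappa\le200\,\kappa\log\kappa=e^{b_0}.
\]
Thus $2+\log(1+4\kappa b_0)\le b_0$, which proves \eqref{e:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}\label{a:lower}

We build a potential with a narrow peak, surrounded by a valley and then by a plateau slightly more than $\eps$ below the peak. For small $\beta$ the stationary distribution favors the plateau. For large $\beta$ the valley is a bottleneck, as in the lower bounds of \cite{Auletta}.

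The hypotheses give $\kappa\ge400$ and $n\ge4\kappa$. Define
\[
b=\log(\kappa/40)\ge1,\qquad\beta_1=bd/\eps,\qquad p=\gamma-\eps-1/\beta_1.
\]
Since $1/\beta_1\le\eps$, we have $p\ge\gamma-2\eps\ge2\eps$.

\smallskip\noindent\textbf{Step 1, Placing the peak.}
By \eqref{e:count}, $|X|\ge\prod_j(n_j/d_j)^{d_j}=(n/d)^d$. A state is determined by the first $d_j$ coordinates of each block. For $x\in X$ and $0<a\le n$, it follows that
\begin{equation}\label{e:moment}
\frac1{|X|}\sum_{y\in X}e^{-a\|x-y\|_1}
\le\Bigl(\frac dn\sum_{i\in\Z}e^{-a|i|/n}\Bigr)^d
\le\Bigl(\frac dn\Bigl(1+\frac{2n}a\Bigr)\Bigr)^d
\le\Bigl(\frac{3d}a\Bigr)^d.
\end{equation}
Choose $x^\star$ uniformly from $X$, and let $r(x)=\lambda\|x-x^\star\|_1$. By \eqref{e:moment} with $a=\beta_1\lambda=bd\kappa\le n$, the mean of $\sum_x\nu(x)e^{-\beta_1r(x)}$ is at most $(3/(b\kappa))^d$.

Next, $1_{\{r\le2\gamma\}}\le e^{d-dr/(2\gamma)}$. By \eqref{e:moment} with $a=d\lambda/(2\gamma)\le n$, the mean of $\nu\{r\le2\gamma\}$ is at most $(6e\gamma/\lambda)^d<1/4$. By Markov's inequality, we can fix $x^\star$ so that
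\begin{equation}\label{e:peak}
\sum_x\nu(x)e^{-\beta_1r(x)}\le2\Bigl(\frac3{b\kappa}\Bigr)^d
\qquad\text{and}\qquad\nu(P)\ge\frac12,\quad\text{where }P=\{r>2\gamma\}.
\end{equation}
Give every agent the utility
\[
\phi(x)=\max\bigl\{\gamma-r(x),\ \min\{r(x)-\gamma,\ p\}\bigr\}.
\]
This defines a semi-anonymous potential game with potential $\phi$. The potential is $\lambda$-Lipschitz and takes values in $[0,\gamma]$. It equals $\gamma$ at $x^\star$, equals $p$ on $P$, and is at most $|r-\gamma|$ everywhere.

\smallskip\noindent\textbf{Step 2, The case $\beta\le\beta_1$.}
Let $u=\phi-(\gamma-\eps)$. The sign of $\E_\pi u$ is that of $G(\beta)=\sum_x\nu(x)u(x)e^{\beta u(x)}$, which is nondecreasing in $\beta$. Wherever $u>0$ we have $u=\eps-r$, and on $P$ we have $u=-1/\beta_1$. By \eqref{e:peak},
\[
\beta_1G(\beta_1)\le2bd\,e^{bd}\Bigl(\frac3{b\kappa}\Bigr)^d-\frac1{2e}
=2d\,b^{1-d}\Bigl(\frac3{40}\Bigr)^d-\frac1{2e}
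\le\frac3{20}-\frac1{2e}<0.
\]
Thus $\E_\pi\phi<\gamma-\eps$. The chain started from $\pi$ violates \eqref{e:goal} at every time. At each time, therefore, some initial state violates it too.

\smallskip\noindent\textbf{Step 3, The case $\beta>\beta_1$.}
Let $q(x,y)$ be the jump rates and $\mathcal L$ the generator of the chain. Define
\[
g=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac12+\frac{r-\gamma}\eps\Bigr\}\Bigr\}.
\]
Then $g=1$ on $P$, and $\phi\le p$ wherever $g>0$.

A jump changes $r$ by at most $2\lambda/n\le\eps/2$, and it changes $g$ by at most $2\kappa/n$. If a jump from $x$ changes $g$, then $\phi(x)\le|r(x)-\gamma|\le\eps$. For such $x$, \eqref{e:peak} gives
\[
\frac{\pi(x)}{\pi(P)}\le2\nu(x)e^{-\beta(p-\eps)}\le2\nu(x)e^{-\beta_1(p-\eps)}
=2e\,\nu(x)\Bigl(\frac\kappa{40}\Bigr)^{-d(\gamma/\eps-2)}.
\]
Start the chain from $\pi$. Reversibility and the spectral theorem give
\[
\E\bigl[(g(x(t))-g(x(0)))^2\bigr]=2\langle g,g-e^{t\mathcal L}g\rangle_\pi
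\le-2t\langle g,\mathcal Lg\rangle_\pi=t\sum_{x\ne y}\pi(x)q(x,y)(g(x)-g(y))^2.
\]
Consequently, for $t$ as in \eqref{e:lower},
\[
\Pr\bigl[g(x(t))=0\mid x(0)\in P\bigr]
\le t\,\rho n\Bigl(\frac{2\kappa}n\Bigr)^2\,2e\Bigl(\frac\kappa{40}\Bigr)^{-d(\gamma/\eps-2)}
<\frac{8e}{44\,d\log\kappa}<\frac1{2bd}.
\]
Since $\gamma-p\le2\eps$, it follows that
\[
\E[\phi(x(t))\mid x(0)\in P]<p+\frac\eps{bd}=\gamma-\eps.
\]
Hence \eqref{e:goal} fails from some initial state in $P$.\hfill$\square$

\end{document}
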